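# Convergence of Sampled Tikhonov Regularization by Counting Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the convergence theorem of Slagel, Chung, Chung, Kozak and Tenorio for two row-access methods. In that theorem the data are split into finitely many blocks, the blocks are drawn uniformly with replacement, and the regularization matrix has full column rank. Regularized recursive least squares then converges almost surely to the unregularized solution if the forward matrix has full column rank. The sampled Tikhonov method converges almost surely to a Tikhonov solution if its accumulated regularization parameter stays positive and its average per epoch has a finite positive limit. Our proof treats both methods at once. Each iterate minimizes a reweighted version of the full objective, and dividing by the smallest weight gives convergence through one chain of scalar inequalities. No limit of matrices or of their inverses is taken. The only probabilistic fact needed is that the blocks have equal limiting frequencies, which we prove directly from pairwise independence.

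## 1. Introduction

When the data in an inverse problem cannot be held in memory together, a reconstruction has to be assembled from one block at a time. A basic question about such a procedure is whether it recovers the solution that the complete data set would have given.

We study this question for the linear model $b=Ax_{\rm true}+\epsilon$, where $A\in\mathbb R^{m\times n}$ and the observed vector $b\in\mathbb R^m$ are fixed. Throughout, $L\in\mathbb R^{s\times n}$ has full column rank and $\|\cdot\|$ is the Euclidean norm. The Tikhonov objective is

$$
f_\mu(x)=\|Ax-b\|^2+\mu\|Lx\|^2,\qquad \mu\ge 0 .
$$

It has a unique minimizer $x(\mu)$ if $\mu>0$, and also if $\mu=0$ and $A$ has full column rank.

Slagel, Chung, Chung, Kozak and Tenorio [9] analyzed two sampled iterations for this problem, regularized recursive least squares (`rrls`) and sampled Tikhonov (`sTik`). Their main theorem [9, Theorem 2.2], restated with its hypotheses as Theorem 2.2 below, says that the regularization disappears in the limit for the first method and persists for the second. For each method in turn, their proof writes the iterate as the inverse of a random matrix times a random vector. It applies the strong law of large numbers to the matrix and to the vector, and then carries the limits through the inverse and the product by Slutsky's theorem.

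**Problem Formulation.** Let $W_1,\dots,W_M\in\mathbb R^{m\times\ell}$ satisfy $\sum_{j=1}^M W_jW_j^\top=I_m$. Put

$$
A_j=W_j^\top A,\qquad b_j=W_j^\top b,\qquad r_j(x)=\|A_jx-b_j\|^2 .
$$

The condition on the $W_j$ splits the objective into nonnegative terms,

$$
f_\mu(x)=\sum_{j=1}^M r_j(x)+\mu\|Lx\|^2 . \tag{1}
$$

Iteration $k$ reads the block with index $\tau(k)\in\{1,\dots,M\}$. The number of visits to block $j$ in the first $k$ iterations is

$$
N_j(k)=\#\{1\le i\le k:\ \tau(i)=j\}.
$$

**Overview and Outline.** Our proof compares values of objectives. Each iterate minimizes a version of (1) in which $r_j$ has weight $N_j(k)$. The weights are asymptotically equal, so the iterate nearly minimizes (1) itself.

Section 2 states the methods and results and identifies the earlier ideas that we use. Section 3 concludes. Appendix A contains the proofs, which assume no result from [9] and no law of large numbers.

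## 2. Iterative sampling methods as reweighted Tikhonov problems

Given $\lambda>0$ and $y_0\in\mathbb R^n$, the `rrls` iterates are

$$
\begin{aligned}
y_k&=y_{k-1}-B_kA_{\tau(k)}^\top\big(A_{\tau(k)}y_{k-1}-b_{\tau(k)}\big),\\
B_k&=\Big(\lambda L^\top L+\sum_{i=1}^kA_{\tau(i)}^\top A_{\tau(i)}\Big)^{-1}.
\end{aligned} \tag{2}
$$

Given $x_0\in\mathbb R^n$ and real numbers $\Lambda_k$ whose partial sums $\lambda_k=\sum_{i=1}^k\Lambda_i$ are positive for all $k\ge1$, the `sTik` iterates are

$$
\begin{aligned}
x_k&=x_{k-1}-B_k\Big(A_{\tau(k)}^\top\big(A_{\tau(k)}x_{k-1}-b_{\tau(k)}\big)+\Lambda_kL^\top Lx_{k-1}\Big),\\
B_k&=\Big(\lambda_k L^\top L+\sum_{i=1}^kA_{\tau(i)}^\top A_{\tau(i)}\Big)^{-1}.
\end{aligned} \tag{3}
$$

In both cases $B_k$ exists and is positive definite, since $L^\top L$ is positive definite. We use a common notation for the two methods:

- For `rrls`, set $z_k=y_k$, $F_0(x)=\lambda\|L(x-y_0)\|^2$ and $\Lambda_k=\lambda_k=0$.
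- For `sTik`, set $z_k=x_k$ and $F_0=0$.

The objective accumulated in $k$ iterations is

$$
F_k(x)=F_0(x)+\sum_{j=1}^M N_j(k)\,r_j(x)+\lambda_k\|Lx\|^2 . \tag{4}
$$

The following fact is known [9, Theorem 2.1]. It holds because (2) and (3) are Newton steps for the quadratic $F_k$. We prove it, along with the other statements of this section, in Appendix A.

**Theorem 2.1.** *For either method, any sequence $\tau$ and any $k\ge1$, the iterate $z_k$ is the unique minimizer of $F_k$.*

### 2.1. Random sampling

We now state the main theorem of [9]. There the indices are sampled with replacement, and so are independent. We need only pairwise independence.

**Theorem 2.2.** *Suppose that $L$ has full column rank, that $\sum_{j=1}^MW_jW_j^\top=I_m$, and that $\tau(1),\tau(2),\dots$ are pairwise independent and uniform on $\{1,\dots,M\}$.*

*(i) If $A$ has full column rank, then for every $\lambda>0$ and every $y_0$, the `rrls` iterates (2) converge almost surely to $x(0)$.*

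*(ii) If $\lambda_k>0$ for all $k\ge1$ and $M\lambda_k/k\to\lambda\in(0,\infty)$, then for every $x_0$, the `sTik` iterates (3) converge almost surely to $x(\lambda)$.*

Randomness is used only to show that, almost surely,

$$
\frac{N_j(k)}{k}\longrightarrow\frac1M,\qquad j=1,\dots,M. \tag{5}
$$

The rest of the proof applies to each individual sequence satisfying (5). In particular, the $\Lambda_k$ may have either sign and may depend on the samples in any way, as long as the conditions in (ii) hold almost surely.

The proof uses the rank of $A$ only in its last sentence, so it also identifies the limit when that assumption is dropped.

**Corollary 2.3.** *In the setting of Theorem 2.2(i), allow $A$ to have any rank. Then $y_k$ converges almost surely to the least squares solution $x^\dagger$ of $Ax\approx b$ for which $\|L(x^\dagger-y_0)\|$ is smallest.*

### 2.2. Random cyclic sampling

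If each epoch visits every block once, the counts in (4) are exactly equal at the end of each epoch. This recovers [9, Theorem 2.3].

**Theorem 2.4.** *Let $L$ and the $W_j$ be as in Theorem 2.2. Suppose that $\tau((p-1)M+1),\dots,\tau(pM)$ is a permutation of $1,\dots,M$ for every $p\ge1$.*

*(i) If $\lambda>0$ and $y_0=0$, then $y_{pM}=x(\lambda/p)$.*

*(ii) If $\lambda_k>0$ for all $k\ge1$, then $x_{pM}=x(\lambda_{pM}/p)$ for every $x_0$.*

*Moreover, statements (i) and (ii) of Theorem 2.2, with their rank and parameter conditions, hold for every such sequence $\tau$.*

### 2.3. Connections to earlier arguments

The closest earlier work is the proof in [9, Appendix A], which is already short and is the only earlier proof of this theorem that we know. We keep its starting point, the minimizing property in Theorem 2.1. Its matrix limits, vector limits and passages through the inverse, for both methods, are replaced by (5) and the single chain (A.1) below.

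The devices we use are classical. The minimizing property of recursive least squares is standard in Kalman filtering; see Bertsekas [1]. Humpherys, Redd and West [4] derive such recursions as Newton steps. Comparing an objective with a sampled version at their two minimizers is the usual argument for sketched least squares, as in Sarlós [7] and Woodruff [10, Section 1]. It is also familiar from consistency proofs for sample average approximation [8]. In the present setting the uniform lower bound required by that argument can be read off from the weights in (4). Finally, (5) is Borel's strong law [2], and we prove it by Rajchman's method of passing to the squares [6]. Our contribution is the combination of these devices into one proof for both iterations.

Related convergence theorems have different scopes. Chung, Chung, Slagel and Tenorio [3] use quasimartingale convergence for a stochastic quasi-Newton method applied to the unregularized problem. Lai, Panagou and Bernstein [5] treat recursive least squares with varying regularization, and prove convergence for noise-free data when the regularization fades to zero.

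### 2.4. An illustration

A scalar example shows that the counting step cannot be avoided. Take $n=1$, $m=M$ and $L=1$. Let $A$ be the column of ones and let $W_i=e_i$, the $i$th coordinate vector. Choose $b=e_j$, $y_0=0$ and $\Lambda_k=\lambda/M$. Minimizing (4) and (1) gives

$$
y_k=\frac{N_j(k)}{k+\lambda},\qquad x(0)=\frac1M,\qquad
x_k=\frac{MN_j(k)}{k(M+\lambda)},\qquad x(\lambda)=\frac1{M+\lambda}.
$$

Either conclusion of Theorem 2.2 is therefore equivalent here to $N_j(k)/k\to1/M$. Thus every proof of the theorem also proves Borel's law. The example also shows that (5) is necessary for a sampling sequence to give the stated limits on all problems with $M$ blocks.

## 3. Conclusions

Under the hypotheses of Theorem 2.2, both limits are determined by the weights in (4). Each block receives weight asymptotic to $k/M$. The weight of the regularizer is constant for `rrls`, so its effect vanishes. For `sTik` it is asymptotic to $\lambda k/M$, so its effect persists.

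Taking the smallest weight relies on there being finitely many blocks, as there are in the theorem of [9]. The argument also relies on exact minimization of $F_k$, and we make no claim about the limited-memory variants in [9].

## Appendix A. Proofs for Section 2

**Proof of Theorem 2.1.** For $k\ge1$, the quadratic $F_k$ has the positive definite Hessian $2B_k^{-1}$. It therefore suffices to show that $\nabla F_k(z_k)=0$, which holds for $k=0$ by the definition of $F_0$.

If $\nabla F_{k-1}(z_{k-1})=0$, then only the new terms

$$
F_k(x)-F_{k-1}(x)=r_{\tau(k)}(x)+\Lambda_k\|Lx\|^2
$$

contribute to $\nabla F_k(z_{k-1})$. So (2) and (3) both read $z_k=z_{k-1}-\tfrac12B_k\nabla F_k(z_{k-1})$, and

$$
\nabla F_k(z_k)=\nabla F_k(z_{k-1})+2B_k^{-1}(z_k-z_{k-1})=0 .\qquad\square
$$

**Proof of Theorem 2.2.** *Counting.* The count $N_j(k)$ is a sum of $k$ pairwise independent indicators. It has mean $k/M$ and variance at most $k$. Hence

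$$
\mathbb E\sum_{q=1}^\infty\Big(\frac{N_j(q^2)}{q^2}-\frac1M\Big)^2\le\sum_{q=1}^\infty\frac1{q^2}<\infty .
$$

Almost surely the series on the left is finite, so its terms tend to zero. For $q^2\le k<(q+1)^2$, the ratio $N_j(k)/k$ lies between $N_j(q^2)/(q+1)^2$ and $N_j((q+1)^2)/q^2$, and both bounds tend to $1/M$. Thus (5) holds almost surely. Fix a sequence for which it holds.

*Comparison.* Define the limiting parameter $\mu$ and the smallest weight $\alpha_k$ by

$$
\begin{aligned}
&\mu=0, &&\alpha_k=\min\{N_1(k),\dots,N_M(k)\} &&\text{in case (i)},\\
&\mu=\lambda, &&\alpha_k=\min\{N_1(k),\dots,N_M(k),\lambda_k/\lambda\} &&\text{in case (ii)}.
\end{aligned}
$$

Comparing (1) and (4) term by term gives $F_k\ge\alpha_kf_\mu$. By (5) and $\lambda_k/k\to\mu/M$, we have $\alpha_k/k\to1/M$, and $F_k(x)/k\to f_\mu(x)/M$ for each fixed $x$.

Let $x_*$ minimize $f_\mu$. Since $z_k$ minimizes $F_k$, and $\alpha_k>0$ for large $k$,

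$$
f_\mu(x_*)\ \le\ f_\mu(z_k)\ \le\ \frac{F_k(z_k)}{\alpha_k}\ \le\ \frac{F_k(x_*)}{\alpha_k}\ \longrightarrow\ f_\mu(x_*). \tag{A.1}
$$

Expanding $f_\mu$ about $x_*$, where its gradient vanishes, we obtain

$$
\|A(z_k-x_*)\|^2+\mu\|L(z_k-x_*)\|^2=f_\mu(z_k)-f_\mu(x_*)\longrightarrow0 . \tag{A.2}
$$

The left side is the square of a norm of $z_k-x_*$, because $A$ has full column rank in (i) and $\sqrt\mu\,L$ has full column rank in (ii), so $z_k\to x_*=x(\mu)$. $\square$

**Proof of Corollary 2.3.** We use the standard null space argument for row-action methods. Let $V$ be the orthogonal complement of $\ker A$ for the inner product $(Lu)^\top Lv$. The least squares solutions form a translate of $\ker A$, and $x^\dagger$ is the unique one in $y_0+V$.

Each $r_j$ is constant along any direction $v\in\ker A$, so Theorem 2.1 gives

$$
0=v^\top\nabla F_k(y_k)=2\lambda\,(Lv)^\top L(y_k-y_0).
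$$

Hence $y_k\in y_0+V$, and $y_k-x^\dagger\in V$. The derivation of (A.2) did not use the rank of $A$. With $x_*=x^\dagger$ it gives $\|A(y_k-x^\dagger)\|\to0$ almost surely, and $v\mapsto\|Av\|$ is a norm on $V$. $\square$

**Proof of Theorem 2.4.** Here $N_j(pM)=p$ for every $j$. By (1) and (4), $F_{pM}=p\,f_{\lambda/p}$ in case (i), and $F_{pM}=p\,f_{\lambda_{pM}/p}$ in case (ii). Theorem 2.1 gives both identities. Finally, $|N_j(k)-k/M|\le1$ for all $k$, so (5) holds and the comparison step in the proof of Theorem 2.2 applies. $\square$

## References

[1] D. P. Bertsekas. Incremental least squares methods and the extended Kalman filter. *SIAM Journal on Optimization*, 6(3):807–822, 1996.

[2] É. Borel. Les probabilités dénombrables et leurs applications arithmétiques. *Rendiconti del Circolo Matematico di Palermo*, 27:247–271, 1909.

[3] J. Chung, M. Chung, J. T. Slagel, and L. Tenorio. Stochastic Newton and quasi-Newton methods for large linear least-squares problems. arXiv:1702.07367, 2017.

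[4] J. Humpherys, P. Redd, and J. West. A fresh look at the Kalman filter. *SIAM Review*, 54(4), 2012.

[5] B. Lai, D. Panagou, and D. S. Bernstein. Recursive least squares with fading regularization for finite-time convergence without persistent excitation. arXiv:2501.04566, 2025.

[6] A. Rajchman. Zaostrzone prawo wielkich liczb. *Mathesis Polska*, 6, 1932.

[7] T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*, pages 143–152, 2006.

[8] A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, Philadelphia, 2009.

[9] J. T. Slagel, J. Chung, M. Chung, D. Kozak, and L. Tenorio. Sampled Tikhonov regularization for large linear inverse problems. arXiv:1812.06165, 2018.

[10] D. P. Woodruff. Sketching as a tool for numerical linear algebra. *Foundations and Trends in Theoretical Computer Science*, 10(1–2):1–157, 2014.
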